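# A short proof of the state-based error estimates for optimal control problems with PDE constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type optimal control problems in Hilbert spaces with an isomorphic state operator and without state or control constraints. In the state-based method of Langer, Löscher, Steinbach, and Yang, a conforming Galerkin state is computed with the regularization parameter $\varrho=h^{2\alpha}$, and a discrete control is recovered from it. Their main theorem says that, under approximation assumptions of order $\alpha$ and a discrete inf-sup condition, this control tracks a target of regularity $s\in[0,1]$ with an error of order $h^{\alpha s}$. We give a short proof under the same assumptions. It rests on one observation: discretizing the state and recovering the control each increase the cost functional by at most a constant factor. The proof uses neither the continuous optimal state, nor regularization error estimates, nor Céa's lemma. We also give short proofs of their two accompanying theorems, and apply the argument to nested iteration.

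**Keywords:** PDE constrained optimal control, finite element method, error estimates, $K$-functional, nested iteration

**MSC:** 49J20, 49M05, 65N15, 65N30, 46B70

## 1 Introduction, motivation, and preliminaries

Steering the solution of a partial differential equation (PDE) towards a prescribed target is a classical task of optimal control; see the monographs [12, 17]. Given a target $\overline y\in H_Y$ and a parameter $\varrho>0$, the optimal control problem (OCP) is to minimize

$$
\mathcal J(y,u)=\frac12\|y-\overline y\|_{H_Y}^2+\frac12\varrho\|u\|_U^2
\quad\text{subject to}\quad By=u. \tag{1.1}
$$

If $B:Y\to U$ is an isomorphism, the control can be eliminated, and $\|By\|_U$ can be replaced by an equivalent Hilbert norm $\|y\|_D$. It then remains to minimize

$$
E(y):=\Big(\|y-\overline y\|_{H_Y}^2+\varrho\|y\|_D^2\Big)^{1/2}. \tag{1.2}
$$

We write $y_\varrho$ for the minimizer over $Y$, and $y_{\varrho h}$ for the minimizer over a finite-dimensional subspace $Y_h$.

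The model example is the Poisson equation with energy regularization, where $B=-\Delta$, $Y=H_0^1(\Omega)$, $H_Y=L^2(\Omega)$, and $U=H^{-1}(\Omega)$. For this problem, Neumüller and Steinbach [16] estimated the regularization error $y_\varrho-\overline y$. Langer, Steinbach, and Yang [11] combined these estimates with Céa's lemma for $y_\varrho-y_{\varrho h}$, which led to the choice $\varrho=h^2$. The same splitting of the error was later used for box constraints [7], for parabolic equations [13], and for Dirichlet boundary control [10].

Langer, Löscher, Steinbach, and Yang [9] developed an abstract theory which also covers the recovery of a discrete control $\widetilde u_{\varrho h}$ from $y_{\varrho h}$. The state that this control produces is $\widetilde y_\varrho=B^{-1}\widetilde u_{\varrho h}$. Their main result on the accuracy of the method [9, Theorem 2] is

$$
\|\widetilde y_\varrho-\overline y\|_{H_Y}\le c\,h^{\alpha s}\,\|\overline y\|_{[H_Y,Y]_s},
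\qquad s\in[0,1],\quad \varrho=h^{2\alpha}. \tag{1.3}
$$

It holds under the approximation properties (2.5) and (2.10) and the inf-sup condition (2.11) stated below. The proof in [9] consists of:

- regularization error estimates for $y_\varrho$ (Lemma 1 there);
- Céa's lemma and the resulting estimates for $y_\varrho-y_{\varrho h}$;
- a perturbation analysis involving a second, auxiliary discrete control;
- a duality argument for $\widetilde y_\varrho-y_\varrho$ with consistency terms (Lemma 3 there);
- interpolation of the error operator between $s=0$ and $s=1$.

However, $y_\varrho$ occurs neither in the method nor in (1.3), and it can be removed from the proof as well. Let $P_hy\in Y_h$ denote the approximation of an arbitrary $y\in Y$. We show that

$$
\|\widetilde y_\varrho-\overline y\|_{H_Y}\le E(\widetilde y_\varrho)
\le c_R\,E(y_{\varrho h})\le c_R\,E(P_hy)\le c_Rc_P\,E(y). \tag{1.4}
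$$

The third inequality is the definition of $y_{\varrho h}$. The second and the fourth are the same triangle inequality, because control recovery, viewed as a map between states, has the same approximation property as $P_h$. Finally, $\inf_{y\in Y}E(y)$ is the $K$-functional by which $[H_Y,Y]_s$ is defined. This gives (1.3) for all $s$ at once.

The tools are classical. Passing from an approximation property to a bound by Peetre's $K$-functional is standard in approximation theory [2, 6]. For Tikhonov regularization, Andreev [1] characterized convergence rates by interpolation spaces, Miller [14] related them to the defect of the Tikhonov functional, and Miller and Hohage [15] used $K$-interpolation to construct comparison elements. Our duality step is the Aubin–Nitsche argument [4], with the same adjoint problem as in [9, Lemma 3]. The case $s=0$ for the discrete state was already obtained directly from the discrete problem in [7, proof of Corollary 3.3]. The error estimates themselves are due to [9]. Our contribution is their derivation through (1.4).

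Section 2 contains the abstract theory, with Theorems 1–3 numbered as their counterparts in [9]. The proof of (1.3) consists of Lemmas 1–3 and the first line of the proof of Theorem 1. Section 3 illustrates the result for the Poisson equation, and Section 4 closes with some remarks on the scope of the argument.

## 2 Abstract optimal control problems

### 2.1 Abstract setting and the cost functional

We work with real Hilbert spaces forming Gelfand triples $X\subset H_X\subset X^*$ and $Y\subset H_Y\subset Y^*$, and we put $U=X^*$. Duality pairings are denoted by $\langle\cdot,\cdot\rangle$. They extend the inner products of $H_X$ and $H_Y$.

Let $B:Y\to X^*$ be an isomorphism, so that its adjoint $B^*:X\to Y^*$ is an isomorphism too. Let $D:Y\to Y^*$ be the bounded, self-adjoint, and elliptic operator which induces the norm in (1.2), i.e., $\|y\|_D^2=\langle Dy,y\rangle$. Then there are constants $b_1,b_2>0$ with

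$$
b_1\|y\|_D\le\|By\|_{X^*}\le b_2\|y\|_D\quad\text{for all }y\in Y. \tag{2.1}
$$

For a target $\overline y\in H_Y$ and $t>0$, the $K$-functional is

$$
K(t):=\inf_{y\in Y}\Big(\|y-\overline y\|_{H_Y}^2+t^2\|y\|_D^2\Big)^{1/2}.
$$

Thus $K(\varrho^{1/2})=\inf_{y\in Y}E(y)$. Comparing the expressions under the infimum gives

$$
K(\tau)\ge\min\{1,\tau/t\}\,K(t)\quad\text{for all }\tau,t>0. \tag{2.2}
$$

For $0<s<1$, the interpolation space $[H_Y,Y]_s$ consists of all $\overline y\in H_Y$ with

$$
\|\overline y\|_s^2:=2s(1-s)\int_0^\infty K(\tau)^2\,\tau^{-2s-1}\,d\tau<\infty .
$$

For Hilbert spaces, the complex and the spectral definitions give the same space with an equivalent norm [5]. At the endpoints we have $H_Y$ and $Y$, with $\|\overline y\|_0:=\|\overline y\|_{H_Y}$ and $\|\overline y\|_1:=\|\overline y\|_D$. We need only the following standard consequence of the definition; cf. [2, Chapter 3].

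**Lemma 1.** *For $s\in[0,1]$, $\overline y\in[H_Y,Y]_s$, and $t>0$, we have $K(t)\le t^s\|\overline y\|_s$.*

*Proof.* For $s=0$ take $y=0$, and for $s=1$ take $y=\overline y$. Otherwise, insert (2.2) into the definition of $\|\overline y\|_s$ and use

$$
\int_0^\infty\min\{1,\tau/t\}^2\,\tau^{-2s-1}\,d\tau=\frac{t^{-2s}}{2s(1-s)}. \qquad\square
$$

From now on, $h>0$ is a discretization parameter and $\alpha>0$ is an approximation order. All constants are independent of $h$ and $\overline y$, unless stated otherwise. The next lemma will be used twice.

**Lemma 2.** *Let $\varrho=h^{2\alpha}$ and $\gamma\ge0$. If $y,z\in Y$ satisfy*

$$
\|y-z\|_{H_Y}+h^\alpha\|y-z\|_D\le\gamma\,h^\alpha\|y\|_D, \tag{2.3}
$$

*then $E(z)\le(1+\gamma)E(y)$.*

*Proof.* $E(z)$ is the norm of $(z-\overline y,\,h^\alpha z)$ in $H_Y\times(Y,\|\cdot\|_D)$. By the triangle inequality, $E(z)-E(y)$ is at most the left-hand side of (2.3). Moreover, $h^\alpha\|y\|_D\le E(y)$. $\square$

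### 2.2 Galerkin discretization and error estimates

Let $Y_h\subset Y$ be finite-dimensional. The Galerkin state $y_{\varrho h}\in Y_h$ is defined by

$$
\langle y_{\varrho h},y_h\rangle_{H_Y}+\varrho\langle Dy_{\varrho h},y_h\rangle
=\langle\overline y,y_h\rangle_{H_Y}\quad\text{for all }y_h\in Y_h. \tag{2.4}
$$

This is the optimality condition for the strictly convex quadratic functional $E^2$. Hence $y_{\varrho h}$ is the unique minimizer of $E$ over $Y_h$.

We use the approximation assumptions [9, (2.10), (2.11)]. The first requires a map $P_h:Y\to Y_h$ such that, for all $y\in Y$,

$$
\|y-P_hy\|_{H_Y}\le c_1h^\alpha\|y\|_D,\qquad\|y-P_hy\|_D\le c_2\|y\|_D. \tag{2.5}
$$

The second, which is not needed for (1.3), requires that, whenever $Dy\in H_Y$,

$$
\|y-P_hy\|_{H_Y}\le c_3h^{2\alpha}\|Dy\|_{H_Y},\qquad
\|y-P_hy\|_D\le c_4h^\alpha\|Dy\|_{H_Y}. \tag{2.6}
$$

**Theorem 1.** *Assume (2.5), let $\varrho=h^{2\alpha}$, and put $c_P:=1+c_1+c_2$. For $\overline y\in[H_Y,Y]_s$ with $s\in[0,1]$,*

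$$
\|y_{\varrho h}-\overline y\|_{H_Y}\le E(y_{\varrho h})\le c_PK(h^\alpha)
\le c_P\,h^{\alpha s}\|\overline y\|_s. \tag{2.7}
$$

*If (2.6) holds, and if $\overline y\in Y$ satisfies $D\overline y\in H_Y$, then*

$$
\|y_{\varrho h}-\overline y\|_{H_Y}\le(2+c_3+c_4)\,h^{2\alpha}\|D\overline y\|_{H_Y}. \tag{2.8}
$$

*Proof.* Minimality, (2.5), and Lemma 2 give $E(y_{\varrho h})\le E(P_hy)\le c_PE(y)$ for all $y\in Y$. Taking the infimum and using Lemma 1 proves (2.7).

For (2.8), put $g:=\varrho D\overline y\in H_Y$. Expanding $\|y\|_D^2$ around $\overline y$ and completing the square, we obtain

$$
E(y)^2=\|y-\overline y+g\|_{H_Y}^2+\varrho\|y-\overline y\|_D^2
+\Big[\varrho\|\overline y\|_D^2-\|g\|_{H_Y}^2\Big].
$$

The bracket does not depend on $y$. Hence $E(y_{\varrho h})\le E(P_h\overline y)$ implies

$$
\|y_{\varrho h}-\overline y+g\|_{H_Y}
\le\|P_h\overline y-\overline y\|_{H_Y}+\|g\|_{H_Y}+h^\alpha\|P_h\overline y-\overline y\|_D .
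$$

Now (2.8) follows from (2.6) and $\|g\|_{H_Y}=h^{2\alpha}\|D\overline y\|_{H_Y}$. $\square$

The estimates (2.7) and (2.8) contain all assertions of [9, Theorem 1].

### 2.3 Control recovering

Let $U_h\subset X^*$ and $X_h\subset X$ have the same finite dimension. The recovered control $\widetilde u_{\varrho h}\in U_h$ is defined by

$$
\langle\widetilde u_{\varrho h},x_h\rangle=\langle By_{\varrho h},x_h\rangle
\quad\text{for all }x_h\in X_h. \tag{2.9}
$$

As in [9, (2.20), (2.21)], we assume that there is a map $\Pi_h:X\to X_h$ with

$$
\|x-\Pi_hx\|_X\le c_\Pi h^\alpha\|B^*x\|_{H_Y}\quad\text{whenever }B^*x\in H_Y, \tag{2.10}
$$

and that, for some $c_S>0$,

$$
c_S\|u_h\|_{X^*}\le\sup_{0\ne x_h\in X_h}\frac{\langle u_h,x_h\rangle}{\|x_h\|_X}
\quad\text{for all }u_h\in U_h. \tag{2.11}
$$

By (2.11) and the equality of dimensions, every $u\in X^*$ determines a unique $R_hu\in U_h$ which agrees with $u$ on $X_h$. The linear map $R_h$ satisfies

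$$
\langle u-R_hu,x_h\rangle=0\quad\text{for all }x_h\in X_h,\qquad
\|R_hu\|_{X^*}\le c_S^{-1}\|u\|_{X^*}, \tag{2.12}
$$

and (2.9) reads $\widetilde u_{\varrho h}=R_hBy_{\varrho h}$. On states, the recovery therefore acts as $B^{-1}R_hB$. This map has the approximation property that was assumed for $P_h$ in (2.5).

**Lemma 3.** *Assume (2.10) and (2.11). For every $y\in Y$, the state $z:=B^{-1}R_hBy$ satisfies (2.3) with*

$$
\gamma=\gamma_R:=(c_\Pi+b_1^{-1})(1+c_S^{-1})\,b_2 .
$$

*Proof.* Let $e:=y-z$. By (2.12) and (2.1), the functional $Be=By-R_hBy$ vanishes on $X_h$, and

$$
\|Be\|_{X^*}\le(1+c_S^{-1})\,b_2\|y\|_D .
$$

Let $x\in X$ solve $B^*x=e\in H_Y$. By (2.10),

$$
\|e\|_{H_Y}^2=\langle Be,x\rangle=\langle Be,x-\Pi_hx\rangle
\le c_\Pi h^\alpha\|Be\|_{X^*}\|e\|_{H_Y}.
$$

Together with (2.1), this gives $\|e\|_{H_Y}+h^\alpha\|e\|_D\le(c_\Pi+b_1^{-1})\,h^\alpha\|Be\|_{X^*}$. Inserting the bound for $\|Be\|_{X^*}$ completes the proof. $\square$

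The main theorem follows at once.

**Theorem 2.** *Assume (2.5), (2.10), and (2.11), let $\varrho=h^{2\alpha}$, and put $c_R:=1+\gamma_R$. Let $\overline y\in[H_Y,Y]_s$ with $s\in[0,1]$, and let $\widetilde u_{\varrho h}$ be computed from (2.4) and (2.9). Then the state $\widetilde y_\varrho=B^{-1}\widetilde u_{\varrho h}$ satisfies*

$$
\|\widetilde y_\varrho-\overline y\|_{H_Y}\le E(\widetilde y_\varrho)
\le c_Rc_PK(h^\alpha)\le c_Rc_P\,h^{\alpha s}\|\overline y\|_s. \tag{2.13}
$$

*Proof.* Lemmas 3 and 2 with $y=y_{\varrho h}$ give $E(\widetilde y_\varrho)\le c_RE(y_{\varrho h})$. Now apply (2.7). $\square$

**Remark 1.** Two points account for the brevity of this proof. First, duality is applied to $y_{\varrho h}-\widetilde y_\varrho$, whose image under $B$ vanishes on $X_h$. This fails in general for the difference $y_\varrho-\widetilde y_\varrho$ used in [9]. Second, the resulting bound involves only $h^\alpha\|y_{\varrho h}\|_D$, which is part of the functional that $y_{\varrho h}$ minimizes, and so needs no separate estimate.

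**Remark 2.** Since $K(h^\alpha)$ is the minimal value of $E$, we have in fact shown

$$
K(h^\alpha)\le E(\widetilde y_\varrho)\le c_Rc_PK(h^\alpha)\quad\text{for every }\overline y\in H_Y .
$$

In addition, (2.1) and (2.13) bound the cost of the control:

$$
\|\widetilde u_{\varrho h}\|_{X^*}\le b_2c_Rc_P\,h^{\alpha(s-1)}\|\overline y\|_s .
$$

The remaining theorem of [9] compares $\widetilde u_{\varrho h}$ with the optimal control $u_\varrho=By_\varrho$ for fixed $\varrho$. Here $y_\varrho$ enters through the statement itself. It solves (2.4) with $Y$ in place of $Y_h$, so that $Dy_\varrho=\varrho^{-1}(\overline y-y_\varrho)\in H_Y$. Let $Q_h$ be the $H_X$-orthogonal projection onto $X_h$. We assume:

(a) $U_h\subset H_X$, and $\|Q_hu_h\|_{H_X}\ge c_Q\|u_h\|_{H_X}$ for all $u_h\in U_h$, with $c_Q>0$;

(b) $\|x-\Pi_hx\|_{H_X}\le c_5h^\alpha\|x\|_X$ for all $x\in X$;

(c) $u_\varrho\in H_X$, and $\|Dy_\varrho\|_{H_Y}\le c_6\|u_\varrho\|_{H_X}$.

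These are assumptions *i*, *ii*, and *iv* of [9, Theorem 3], with *ii* in the form in which it is used in the proof there. Assumption *iii*, an inverse inequality, is not needed.

**Theorem 3.** *Assume (2.6), (2.11), and (a)–(c). For $\varrho>0$,*

$$
\|u_\varrho-\widetilde u_{\varrho h}\|_{X^*}
\le c\,\big(1+h^{2\alpha}/\varrho\big)^{1/2}\,h^\alpha\,\|u_\varrho\|_{H_X}, \tag{2.14}
$$

*where $c$ depends only on $b_2$ and the constants in the assumptions.*

*Proof.* With $w:=u_\varrho-R_hu_\varrho\in H_X$, we have

$$
u_\varrho-\widetilde u_{\varrho h}=w+R_hB(y_\varrho-y_{\varrho h}).
$$

By (2.12), $w$ is orthogonal to $X_h$, i.e., $Q_hR_hu_\varrho=Q_hu_\varrho$. So (a) gives $\|R_hu_\varrho\|_{H_X}\le c_Q^{-1}\|u_\varrho\|_{H_X}$. Using (b), we obtain for all $x\in X$

$$
\langle w,x\rangle=\langle w,x-\Pi_hx\rangle_{H_X}
\le(1+c_Q^{-1})\,c_5h^\alpha\|u_\varrho\|_{H_X}\|x\|_X ,
$$

which bounds $\|w\|_{X^*}$.

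The $X^*$ norm of the second term is at most $c_S^{-1}b_2\|y_\varrho-y_{\varrho h}\|_D$. Now $y_{\varrho h}$ is the orthogonal projection of $y_\varrho$ onto $Y_h$ in the inner product on the left of (2.4). Comparing with $P_hy_\varrho$ and using (2.6) yields

$$
\varrho\|y_\varrho-y_{\varrho h}\|_D^2
\le\big(c_3^2h^{4\alpha}+c_4^2\varrho h^{2\alpha}\big)\|Dy_\varrho\|_{H_Y}^2 .
$$

Dividing by $\varrho$ and applying (c) completes the proof. $\square$

For fixed $\varrho$ and bounded $h$, (2.14) is the estimate of [9, Theorem 3]. The ratio $h^{2\alpha}/\varrho$ also appears in the proof there, where it is absorbed into the constant.

### 2.4 Nested iteration

Lemma 3 holds for every state, so the argument also applies when (2.4) is solved only approximately. Consider spaces $Y_1\subset Y_2\subset\cdots$ with parameters $h_\ell$ such that $t_\ell:=h_\ell^\alpha$ satisfies $t_\ell\le t_{\ell-1}\le\kappa t_\ell$.

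On level $\ell$, let $E_\ell$ be the functional (1.2) with $\varrho=t_\ell^2$, and let $y_\ell$ be its minimizer over $Y_\ell$. The energy norm of the linear system is given by $\|v\|_{(\ell)}^2:=\|v\|_{H_Y}^2+t_\ell^2\|v\|_D^2$. We set $z_1:=y_1$. For $\ell\ge2$, we suppose that an iterative solver started from $z_{\ell-1}$ returns $z_\ell\in Y_\ell$ with

$$
\|z_\ell-y_\ell\|_{(\ell)}\le q\,\|z_{\ell-1}-y_\ell\|_{(\ell)}. \tag{2.15}
$$

With a uniformly spectrally equivalent preconditioner, as in [9, Subsection 2.4], any fixed $q\in(0,1)$ is reached in a number of conjugate gradient steps independent of $\ell$. The usual induction for nested iteration [8] can then be run on the values of the cost functional.

**Corollary 1.** *Assume (2.5), (2.10), and (2.11) uniformly on all levels, and assume (2.15) with $q\kappa<1$. Then, for $\overline y\in[H_Y,Y]_s$ with $s\in[0,1]$,*

$$
\|B^{-1}R_{h_\ell}Bz_\ell-\overline y\|_{H_Y}
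\le\frac{c_Rc_P}{\sqrt{1-q^2\kappa^2}}\,h_\ell^{\alpha s}\|\overline y\|_s .
$$

*Proof.* By (2.4), $E_\ell(z)^2=E_\ell(y_\ell)^2+\|z-y_\ell\|_{(\ell)}^2$ for all $z\in Y_\ell$. We use this for $z_\ell$ and for $z_{\ell-1}$. Together with (2.15), (2.7), and $E_\ell\le E_{\ell-1}$, it gives

$$
E_\ell(z_\ell)^2\le c_P^2K(t_\ell)^2+q^2E_{\ell-1}(z_{\ell-1})^2 .
$$

By (2.2), $K(t_{\ell-1})\le\kappa K(t_\ell)$. Induction therefore yields $E_\ell(z_\ell)^2\le c_P^2K(t_\ell)^2/(1-q^2\kappa^2)$. Now apply Lemmas 3, 2, and 1. $\square$

## 3 Distributed control of the Poisson equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope. Take $X=Y=H_0^1(\Omega)$ with the norm $\|\nabla\cdot\|_{L^2(\Omega)}$, $H_X=H_Y=L^2(\Omega)$, and $B=D=-\Delta$. Let $Y_h=X_h=U_h$ be the continuous, piecewise linear functions with zero boundary values on a shape-regular, quasi-uniform simplicial mesh.

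The Ritz projection satisfies (2.5), (2.6), and (2.10) with $\alpha=1$ [4]. Condition (2.11) follows from the $H^1$ stability of the $L^2$ projection [3]. For $\varrho=h^2$ and $\overline y\in L^2(\Omega)$, Theorem 2 thus gives

$$
\|\widetilde y_\varrho-\overline y\|_{L^2(\Omega)}
\le c\inf_{y\in H_0^1(\Omega)}\Big(\|y-\overline y\|_{L^2(\Omega)}^2+h^2\|\nabla y\|_{L^2(\Omega)}^2\Big)^{1/2}, \tag{3.1}
$$

and Theorem 1 gives the same bound for $y_{\varrho h}$.

For a concrete target, a rate can be read off from (3.1) by inserting one function. Consider the pedestal example of [9], where $\Omega=(-1,1)^d$ and $\overline y$ is the indicator function of $\omega=(-1/2,1/2)^d$. Choose

$$
y(x)=\min\{1,\ \operatorname{dist}(x,\Omega\setminus\omega)/h\}.
$$

Both $|y-\overline y|$ and $h|\nabla y|$ are bounded by one, and they vanish almost everywhere outside a layer of measure at most $2dh$. Hence $K(h)^2\le4dh$, and both errors are $O(h^{1/2})$. This is the order observed for $y_{\varrho h}$ in [9, Table 2], although $\overline y\in H^s(\Omega)$ only for $s<1/2$.

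## 4 Conclusions and outlook

We have derived the main error estimate of [9], under its original assumptions and with explicit constants, from the minimality of the Galerkin state, a triangle inequality, and one duality step. The same comparison bounds the cost of the recovered control, and it covers nested iteration with a sufficiently small, fixed reduction factor.

Our results concern conforming discretizations with a constant regularization parameter and without constraints. An extension to state or control constraints would require approximation and recovery maps that preserve admissibility. For mixed discretizations, the discrete state minimizes a modified functional, which would have to be compared with $E$.
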